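# The Price of Separability in Multi-Product Pricing Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we bound the profit that the "Marginal Estimation + Price Optimization" approach of Yan, Cheng, Natarajan and Teo can guarantee when its demand model is misspecified. The approach fits a separable representative consumer model, the Marginal Distribution Model (MDM), under shape conditions that make pricing convex. We consider the best such model for a market with $N$ products. It is chosen with full knowledge of demand, fixed before the unit costs are known, and used without side constraints. Its loss is the worst ratio, over cost vectors, of the optimal profit to the profit earned by its prices.

For random utility markets with log-concave marginals and arbitrary dependence, the worst-case loss is of order $\sqrt N$ up to a factor $\log N$. It is exactly of order $\sqrt N$ for uniform marginals. For markets made of MDM segments with disjoint product lines, it is of order $N$ up to a factor $\log N$, even with two segments and a concave profit function. For general bounded random utilities, it lies between order $N^{3/2}/\log^3N$ and $16N^2$, so the best model can do worse than selling a single product. The lower bounds share one mechanism. Adding an inexpensive product with a large market forces every well-performing model to price each other product almost by its own cost alone.

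## 1 Introduction

A seller of many products rarely knows the form of its demand function. It must choose a model that is flexible enough to fit sales data and simple enough to optimize. Yan et al. (15) propose the MDM for this purpose. The model has one unknown marginal distribution for each product and one for the outside option. They estimate these distributions nonparametrically and compute prices from a convex program. Their experiments suggest that the method copes well with misspecification and with consumer heterogeneity.

Better estimators and more data can reduce the error of the fit, but they cannot remove the restriction to a separable model. We measure what this restriction costs. The estimation programs in (15) do not use unit costs, so one fitted model recommends prices for every cost vector. We ask how good these recommendations can be when the model is chosen as well as possible. The next example gives the intuition for our answer.

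**Example 1.** A unit mass of shoppers regards $n$ products as identical and has valuations uniform on $[0,1]$. Each product also has a mass $t$ of loyal customers with valuations uniform on $[0,t]$, where $t$ is small and $nt^2$ is large. If all the products are cheap to make, the seller should price them below $t$. If only one is cheap to make, it should be priced near $1/2$.

An MDM has a way to separate the two cases, because its markups contain a common term that depends on total sales. Now add a low-priced staple with a large market of its own. The common term is also charged on the staple, so it must be tiny. We will show that nearly the same price must then serve in both cases. ∎

We call the worst-case loss of the best model the *price of separability*. Our bounds on it are as follows.

| True market | Lower bound | Upper bound |
|---|---|---|
| Random utility, uniform marginals | $\sqrt N/85$ | $22\sqrt N$ |
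| Random utility, log-concave marginals | $\sqrt N/85$ | $16\sqrt N\ln(8N)$ |
| MDM segments with disjoint product lines | $N/(30\lceil\log_2N\rceil)$ | $64N$ |
| Random utility, bounded valuations | $\Omega(N^{3/2}/\log^3N)$ | $16N^2$ |

The first three rows determine the exponent of $N$. The last row does not.

The lower bounds hold for every MDM that satisfies the convexity conditions C1 and C2 of (15), however it was estimated. They concern a model fixed across cost vectors, and the bad cost vector may depend on the model. They do not cover procedures that refit after the costs are known, such as the adaptive procedure in Section 4.4 of (15). The hard markets are worst-case constructions with many products and widely separated scales.

Section 2 reviews related work. Section 3 relates MDM prices to rules that price each product from its own cost. Section 4 states the bounds and describes the hard markets. Proofs are in Appendix A.

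## 2 Literature Review

### 2.1 Pricing with Separable Choice Models

Natarajan et al. (12) introduced the MDM, and Mishra et al. (11) studied its estimation and its relation to logit models. Yan et al. (15) proved that MDM pricing is convex under C1 and C2, which hold for log-concave marginal densities. Their identification results assume a separable market, and their evidence for other markets is computational. Ruan et al. (14) characterized the assortment data that an MDM can represent and showed that neither the MDM nor the random utility model contains the other. We know of no earlier worst-case bound on the profit lost by the best MDM.

### 2.2 Simple Pricing Rules and Misspecification

For one product, Cohen et al. (8) bound the loss from pricing as if demand were linear, and Besbes and Zeevi (3) give conditions under which refitting a linear model leads to the optimal price. Pham and Mai (13) measure numerically the loss from logit prices under nested logit demand.

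For independent valuations, Chawla et al. (6) obtain a constant fraction of the optimal revenue with prices computed from the marginals. Babaioff et al. (1) maximize the worst-case revenue over all joint distributions with given marginals. Our seller knows the joint distribution and is limited only by the form of the model.

Gallego and Berbeglia (9) and Chawla et al. (7) obtain logarithmic guarantees by scaling a price vector, the latter building on Briest et al. (4). We use the argument of (7) in Proposition 3. Two other ingredients are standard: recovering a demand curve from cost pass-through, as in Bulow and Pfleiderer (5), and using customer tiers of equal revenue, as in Guruswami et al. (10).

## 3 Multi-Product Pricing with a Fitted MDM

A market with $N\ge2$ products specifies demands $d_j(p)$ for prices $p\in[0,\infty]^N$. An infinite price means that the product is withdrawn. Ties in customer choices are broken in any fixed way. For unit costs $w\in\mathbb R_+^N$, let

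$$\Pi(p,w)=\sum_j(p_j-w_j)d_j(p),\qquad \Pi^*(w)=\sup_p\Pi(p,w).$$

### 3.1 Pricing Model

An MDM is given by nonincreasing functions $u_j(x)=F_j^{-1}(1-x)$ and a nondecreasing function $\lambda(X)=F_0^{-1}(X)$. We absorb the price sensitivity into these functions. Put

$$h_j(x)=xu_j(x),\qquad c(X)=X\lambda(X).$$

We assume that $h_j$ and $c$ are continuous on $[0,1]$ and vanish at $0$. We allow $h_j(1)=-\infty$ and $c(1)=+\infty$.

Write $X=\sum_jx_j$ for the total share. The shares at prices $p$ satisfy the representative consumer's optimality conditions: for some $\ell$,

$$
\begin{aligned}
&u_j(x_j)\ge p_j+\ell\ \text{ if }x_j>0, &&u_j(y)\le p_j+\ell\ \text{ for }y>x_j,\\
&\lambda(X)\le\ell\ \text{ if }X>0, &&\lambda(Y)\ge\ell\ \text{ for }Y>X.
\end{aligned}\tag{1}
$$

We call the MDM *convex* if each $h_j$ is concave and $c$ is convex. These are conditions C1 and C2. The pricing model of Yan et al., their equations (16) and (17), is

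$$V(w)=\max_{x\ge0,\ X\le1}\ \sum_j\big(h_j(x_j)-w_jx_j\big)-c(X),\qquad p_j=u_j(x_j)-\lambda(X).\tag{2}$$

A product with $x_j=0$ is withdrawn. There are no further constraints on prices or shares.

**Definition 1.** A convex MDM is *$\rho$-competitive* in a market if, for every $w\in\mathbb R_+^N$, some optimal solution of (2) gives prices $p(w)$ with $\Pi(p(w),w)\ge\Pi^*(w)/\rho$.

The price of separability of a class of markets is the supremum, over the class, of the infimum of the attainable $\rho$. The definition resolves ties in (2) in the seller's favor. Our upper bounds specify which solution to use.

Define

$$H_j(t)=\max_{0\le y\le1}\{h_j(y)-ty\},\qquad H_0(\mu)=\max_{0\le Y\le1}\{\mu Y-c(Y)\}.$$

These functions are finite, nonnegative and convex. Each $H_j$ decreases from $+\infty$ to $0$, and $H_0$ increases from $0$ to $+\infty$. They are strictly monotone where positive.

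**Lemma 1.** *For a convex MDM,*

$$V(w)=\min_\mu\Big\{H_0(\mu)+\sum_jH_j(w_j+\mu)\Big\}.\tag{3}$$

*Let $\mu=\mu(w)$ be the smallest minimizer, and let $x$ be any optimal solution of (2).*

*(i) We have $X\in\partial H_0(\mu)$ and $-x_j\in\partial H_j(w_j+\mu)$. If $x_j>0$, then $\lambda(X)=\mu-H_0(\mu)/X$, and the markup is*

$$m_j:=p_j-w_j=\frac{H_j(w_j+\mu)}{x_j}+\frac{H_0(\mu)}{X}\ge0.\tag{4}$$

*(ii) The function $\mu(w)$ is continuous and nonincreasing.*

*(iii) If $w_j<w_j'$ for all $j$, then $X\ge X'$ for every optimal solution $x'$ at $w'$.*

Equation (4) is the dual form of the markup formula in Proposition 2 of Yan et al. Its second term is the common term of Example 1.

### 3.2 Cost-Plus Rules

A *cost-plus rule* gives each product a cutoff $b_j\in[0,\infty]$ and a nondecreasing price function $\psi_j$ on $[0,b_j)$. It charges $\psi_j(w_j)$ if $w_j<b_j$ and withdraws the product otherwise. When $b_j>0$, we require that $\psi_j(t)-t$ have a positive lower bound on each compact subset of $[0,b_j)$, and that

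$$\int_0^{b_j}\frac{dt}{\psi_j(t)-t}=\infty.\tag{5}$$

**Proposition 1.** *For every cost-plus rule, there is a convex MDM for which the prices of the rule are optimal in (2) at every $w\ge0$.*

All our upper bounds use this proposition. The lower bounds use an approximate converse.

### 3.3 Adding a Staple

A *base market* has products $1,\dots,N-1$ and constants $D,\delta>0$ with three properties:

- Total demand is at most $D$.
- A product priced at $1$ or more does not sell.
- A product offered alone at price $4/5$ has demand at least $\delta$.

For small $\sigma>0$, the *augmented market* multiplies these demands by $\sigma^2$. It also adds product $N$, the staple, whose demand is $(\sigma-p_N)^+/(2\sigma)$ regardless of the other prices. Let

$$W=[0,1/2]^{N-1}\times\{\sigma-2\sigma^2\}.$$

At costs in $W$, the staple earns at most $\sigma^3$.

**Proposition 2.** *Fix a base market, $\rho\ge1$ and $\varepsilon>0$. For all sufficiently small $\sigma$, the prices $p(\cdot)$ of any convex MDM that is $\rho$-competitive in the augmented market satisfy*

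$$w_j'\le w_j-\varepsilon\quad\Longrightarrow\quad p_j(w')\le p_j(w)+\varepsilon$$

*for all $w,w'\in W$ and $j<N$.*

The conclusion places no condition on the costs of the other base products. A low price forced in one cost scenario therefore carries over to another. There it cannibalizes the other products, which makes it easier to force the next low price. The following corollary iterates this argument.

**Corollary 1.** *Let $\rho\ge1$, and partition a base market into nonempty groups $1,\dots,K$. Suppose that $t_1,\dots,t_K\in(0,1/2]$ and $R_1,\dots,R_{K+1}$ satisfy the following conditions.*

*(a) For each $k\le K+1$, revenue is at most $R_k$ whenever all products in group $k$ are priced above $2t_k$ (if $k\le K$), one product in group $k-1$ is priced at most $3t_{k-1}$ (if $k\ge2$), and all other products are priced at least $1/2$.*

*(b) For each $k\le K$, group $k$ offered alone at unit cost $t_k/4$ can earn more than $\rho R_k$.*

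*(c) Each product in group $K$, offered alone at zero cost, can earn more than $\rho R_{K+1}$.*

*Then, for all sufficiently small $\sigma$, no convex MDM is $\rho$-competitive in the augmented market.*

## 4 The Price of Separability

### 4.1 Random Utilities with Log-Concave Marginals

In a random utility market, a customer has valuations $\xi_1,\dots,\xi_N$, measured relative to the outside option and arbitrarily dependent. She chooses the largest of $0$ and the surpluses $\xi_j-p_j$. We say that the marginals are log-concave if each $S_j(t)=\mathbb P(\xi_j>t)$ is log-concave. This holds when the marginal densities are log-concave (Bagnoli and Bergstrom (2)).

**Theorem 1.** *(i) Every random utility market with log-concave marginals admits a $16\sqrt N\ln(8N)$-competitive convex MDM. If the marginals are uniform, it admits a $22\sqrt N$-competitive one.*

*(ii) For every $N$, there is a random utility market with uniform marginals in which no convex MDM is $(\sqrt N/85)$-competitive.*

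The rule for part (i) is

$$\psi_j(t)=t+\theta\,r_j(t),\qquad r_j(t)=\mathbb E[\xi_j-t\mid\xi_j>t],\qquad \theta=\frac1{4\sqrt N}.\tag{6}$$

It uses only the marginals. By part (ii), knowing the whole joint distribution improves the worst-case guarantee by at most a factor of order $\log N$.

For part (ii), let $K$ be the largest integer with $6\cdot4^K\le N$, and put $t_k=2^{-k}$. Group $k$ of the base market has $n_k\ge3\cdot2^{K+k}$ products. There are two kinds of customers.

- *Shoppers* have mass one and draw $Z$ uniformly from $[0,1]$. They value the products of group $k$ at $Z$ when $Z\ge t_k$.
- Each product in group $k$ has *loyal customers* of mass $t_k$, whose valuations for it are uniform on $[0,t_k]$.

All other valuations are negative. Each product, offered alone, has demand $1-p$ on $[0,1]$. The groups differ only in how their valuations depend on one another.

### 4.2 Heterogeneous Consumers

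A *segmented market* partitions the products into lines. Each line has its own segment of consumers, who choose within that line according to an MDM. Demand is the share given by (1) times the size of the segment.

**Theorem 2.** *(i) Every segmented market admits a $64N$-competitive convex MDM.*

*(ii) For every $N$, there is a market with two segments of equal size, each following a convex MDM, in which no convex MDM is $N/(30\lceil\log_2N\rceil)$-competitive.*

In part (ii), true profit is concave in the shares, and each segment satisfies C1 and C2 exactly. The loss comes from pooling two segments into one model.

For the construction, let $K=\lceil\log_2N\rceil$ and split the base products into $K$ groups of size at least $\lfloor(N-1)/K\rfloor$. Put $t_{K+1}=1/16$, $t_k=2^{-k}t_{k+1}$ and $\kappa_k=1/t_{k+1}$. For $j$ in group $k$, let

$$g_j(y)=t_k-2(1-\kappa_k/y)^+,\qquad P(Y)=\min\{7/8,\,1/Y\}.$$

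Base demand $d\ge0$, with total $Y$, maximizes

$$\sum_j\int_0^{d_j}\big(g_j(y)-p_j\big)\,dy+\int_0^YP(y)\,dy.\tag{7}$$

The products are thus perfect substitutes until they reach the satiation levels $\kappa_k$.

### 4.3 General Random Utilities

In a random utility market, $\Pi^*(w)$ is at most the sum of the optimal profits of the products offered alone. Selling only the best single product therefore loses at most a factor $N$. Without restrictions on the marginals, a convex MDM cannot always match this policy.

**Theorem 3.** *(i) Every random utility market with bounded valuations admits a $16N^2$-competitive convex MDM.*

*(ii) There is an absolute constant $\gamma>0$ such that, for all large $N$, some random utility market with bounded valuations admits no $\gamma N^{3/2}/\ln^3N$-competitive convex MDM.*

For part (ii), put

$$n=\lfloor\sqrt{N/2}\rfloor,\quad L=\lceil2\log_2N\rceil,\quad M=\Big\lfloor\frac{N/2-1}{L+1}\Big\rfloor,\quad \phi=\frac{2L\ln N}{n}\le1 .$$

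Customers fall into tiers $s=1,\dots,(L+1)M$, with values $v_{s+1}=32v_s/\phi$ and largest value $1/8$. The tiers form phases $i=0,\dots,L$ of $M$ consecutive tiers each. The base market has one *specialty* product for each tier, an $n\times n$ *grid* of products, and enough extra products to reach $N-1$.

The *lines* of phase $i$ are the rows of the grid if $i$ is even, and the columns if $i$ is odd. Tier $s$ in phase $i$ has mass $2^{-i}/v_s$, and its customers value their specialty product at $v_s$. Each of them likes each line of phase $i$ independently with probability $\phi$, and values the products in the lines she likes at $2v_s$. A further mass $\delta=\phi2^{-L}$ values every base product at $7/8$. All other valuations equal $-1$.

Whichever phase the model targets with the grid products, part of one line will earn little there while drawing nearly all customers of the next phase away from their specialty products.

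### 4.4 Experimenting after Costs Are Known

For one given cost vector, any prices with positive markups are optimal for some convex MDM, by Proposition 1 with constant markups. A fit that depends on costs is therefore not subject to our lower bounds. For log-concave marginals, tuning one scalar already removes the polynomial loss.

**Proposition 3.** *Consider a random utility market with log-concave marginals, fix $w$, and withdraw the products with $S_j(w_j)=0$. Let $I=\lceil\log_2(4\sqrt N\ln(8N))\rceil$. One of the price vectors*

$$p^i_j=w_j+2^i\theta\,r_j(w_j),\qquad i=0,\dots,I-1,$$

*earns at least $\Pi^*(w)/(4I)$.*

## 5 Conclusion

We have bounded how well one convex MDM can price a market across all cost vectors. Up to logarithmic factors, its worst-case loss is $\sqrt N$ for dependent utilities with log-concave marginals and $N$ for segmented markets. Explicit cost-plus rules attain both exponents, so no estimator can improve them. In the log-concave case with known marginals, $O(\log N)$ profit evaluations at the actual costs reduce the loss to $O(\log N)$.

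We have not closed the logarithmic gaps, and the exponent for general random utilities remains between $3/2$ and $2$. It is also open whether dropping C1 and C2 lowers any of the exponents.

## Appendix A

### Lemma 1

**Proof:** Attach the multiplier $\mu$ to the constraint $X=\sum_jx_j$. This constraint is linear and holds at an interior point of the domain. Lagrangian duality gives (3) and shows that $X$ and $x_j$ attain the maxima defining $H_0(\mu)$ and $H_j(w_j+\mu)$. This proves (i).

Let $\varphi_w(\mu)$ be the right derivative of the objective in (3). Then $\mu(w)$ is the least $\mu$ with $\varphi_w(\mu)\ge0$. Suppose that $\tau\ge0$ and $w_j'\ge w_j-\tau$ for all $j$. Convexity gives $\varphi_{w'}(\mu+\tau)\ge\varphi_w(\mu)$, so $\mu(w')\le\mu(w)+\tau$. This proves (ii).

For (iii), use the monotonicity of subgradients. If $\mu(w)>\mu(w')$, then $X\ge X'$. Otherwise $w_j+\mu(w)<w'_j+\mu(w')$, so $x_j\ge x_j'$ for every $j$. ∎

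### Proposition 1

**Proof:** Take $c=0$. If $b_j=0$, take $h_j=0$ and select $x_j=0$. Otherwise drop the index $j$ and define, for $0\le t<b$,

$$H(t)=A\exp\Big(-\int_0^t\frac{dr}{\psi(r)-r}\Big),\qquad y(t)=\frac{H(t)}{\psi(t)-t}.$$

Choose $A>0$ so that $y(0)=1/N$, and set $H(t)=y(t)=0$ for $t\ge b$. By (5), $H(t)\to0$ as $t\to\infty$. Condition (5) and monotonicity also give $\psi\le b$.

Fix $t<b$. We have $\psi(r)\ge\psi(t)$ for $r>t$ and $\psi(r)\le\psi(t)$ for $r<t$. Substituting these bounds in the integral gives

$$H(s)\ge y(t)\big(\psi(t)-s\big)\quad\text{for all }s\ge0,\tag{8}$$

with equality at $s=t$. Comparing (8) at two points shows that $y$ is nonincreasing.

Let $h(x)=\inf_{s\ge0}\{H(s)+sx\}$. This function is concave and continuous on $[0,1]$ with $h(0)=0$, so $u(x)=h(x)/x$ is nonincreasing. By (8), $h(y(t))=y(t)\psi(t)$ for $t<b$. For every $t\ge0$, we therefore have $h(x)-tx\le H(t)$, with equality at $x=y(t)$. The shares $y_j(w_j)$ sum to at most one. Hence they solve (2), and their prices are those of the rule. ∎

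### Proposition 2

**Proof:** At each $w$, fix a solution as in Definition 1, with total share $X(w)$.

*Step 1: The common markup is small.* Start from $w^-=(1,\dots,1,\sigma-\sigma^2)$. Lower the staple's cost to zero, and then lower the other costs to zero.

On the first leg of this path, the base products are priced at least $1$ and do not sell, while $\Pi^*>0$. On the second leg, $\Pi^*\ge\sigma/8$, while the base products earn at most $\sigma^2D<\sigma/(8\rho)$. So the staple is offered below $\sigma$ along the whole path. By (4), on the path,

$$H_0(\mu)\le\sigma X\qquad\text{and}\qquad\lambda(X)\ge\mu-\sigma.\tag{9}$$

By Lemma 1(ii), the multipliers on the path fill the interval $J=[\mu(w^-),\mu(0)]$, and $\mu(w)\in J$ for $w\in W$. By (9), $H_0\le\sigma H_0'$ almost everywhere on $J$. Hence

$$e^{-\mu/\sigma}H_0(\mu)\ \text{ is nondecreasing on }J.\tag{10}$$

Let $w\in W$. If $\mu(w)-\sigma\in J$, choose a path point $\tilde w$ with this multiplier. Otherwise take $\tilde w=w^-$. We have $X(w)\ge X(\tilde w)>0$, by Lemma 1(i) in the first case and Lemma 1(iii) in the second. In both cases $\mu(\tilde w)\ge\mu(w)-\sigma$. Since $\lambda$ is nondecreasing, (9) and Lemma 1(i) give

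$$\mu(w)-2\sigma\le\lambda(X(w))\le\mu(w).\tag{11}$$

*Step 2: The total share is not too small.* Let $\bar t_j=3/4$ for $j<N$ and $\bar t_N=\sigma-\sigma^2$. Fix $T\ge1$. Let $V_j(t)$ be the value of (2) when product $j$ costs $t\in[0,\bar t_j]$ and all other products cost $T$.

At these costs only product $j$ can earn a true profit, so $x_j>0$ and $m_j<1$. For $j<N$, the true profit is at most $\sigma^2Dm_j$, and $\Pi^*\ge\sigma^2\delta/20$. For the staple, the true profit is at most $m_N(\sigma-t)/(2\sigma)$, and $\Pi^*\ge(\sigma-t)^2/(8\sigma)$. Therefore

$$m_j\ge\frac{\delta}{20D\rho}\quad(j<N),\qquad m_N\ge\frac{\sigma-t}{4\rho}.$$

The function $V_j$ is convex, with subgradient $-x_j$. Also $V_j=\sum_im_ix_i\ge m_jx_j>0$. Thus $-(\ln V_j)'\le1/m_j$ almost everywhere. For small $\sigma$, integration gives

$$V_j(\bar t_j)\ge\sigma^{4\rho}V_j(0)\quad\text{for every }j.$$

If $x$ is optimal at zero costs, then

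$$0<V(0)=\sum_jx_j\big(u_j(x_j)-\lambda(X)\big)\le\sum_jx_j\big(u_j(x_j)-\lambda(x_j)\big)\le\sum_jV_j(0).$$

So some $j$ has $V_j(\bar t_j)\ge\sigma^{4\rho}V(0)/N$. Let $\tilde\mu$ and $\tilde X$ be the multiplier and total share at the corresponding cost vector. By (4) and Lemma 1(iii), for every $w\in W$,

$$H_j(\bar t_j+\tilde\mu)+H_0(\tilde\mu)\le m_j\tilde X\le X(w)\le1.$$

In particular, $\tilde\mu$ is bounded below independently of $T$. The remaining terms $H_i(T+\tilde\mu)$ in (3) therefore vanish as $T\to\infty$. We conclude that

$$X(w)\ge\sigma^{4\rho}V(0)/N\quad\text{for all }w\in W.\tag{12}$$

*Step 3: The multiplier is nearly constant on $W$.* Suppose that $w,w'\in W$ and $\Delta=\mu(w)-\mu(w')\ge\sigma$. By (3), (10) and the subgradient inequality at $\mu(w')$,

$$V(0)\ge V(w)\ge H_0(\mu(w))\ge e^{\Delta/\sigma-1}H_0(\mu(w')+\sigma)\ge e^{\Delta/\sigma-1}\sigma X(w').$$

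Together with (12), this shows that any two multipliers on $W$ differ by at most

$$\Delta_\sigma=\sigma\big(1+\ln N+(4\rho+1)\ln(1/\sigma)\big).$$

Choose $\sigma$ so that $\Delta_\sigma+2\sigma<\varepsilon$. None of the conditions on $\sigma$ depends on the MDM.

*Step 4: Comparing prices.* If $w_j'\le w_j-\varepsilon$, then $w_j'+\mu(w')<w_j+\mu(w)$, so $x_j(w')\ge x_j(w)$. If $x_j(w)=0$, then $p_j(w)=\infty$ and there is nothing to prove. Otherwise, the monotonicity of $u_j$ and (11) give

$$p_j(w')-p_j(w)\le\lambda(X(w))-\lambda(X(w'))\le\Delta_\sigma+2\sigma<\varepsilon.\qquad∎$$

### Corollary 1

**Proof:** Take $\varepsilon=\min_kt_k/4$. Choose $\sigma$ so small that Proposition 2 applies and that (b) and (c) remain true with $R_k+\sigma$ in place of $R_k$. Suppose that a convex MDM is $\rho$-competitive.

We claim that each group $k$ contains a product $j_k$ whose price is at most $3t_k$ at every $w\in W$ with $w_{j_k}=0$. We argue by induction. Consider the costs in $W$ that equal $t_k/4$ on group $k$, zero on $j_{k-1}$ if $k\ge2$, and $1/2$ on the other base products.

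Suppose that all prices in group $k$ exceed $2t_k$. Markups are nonnegative, so (a) applies and the profit is at most $\sigma^2(R_k+\sigma)$. By (b), this contradicts competitiveness. Hence some $j_k$ in group $k$ is priced at most $2t_k$, and Proposition 2 proves the claim for $k$.

Finally, give $j_K$ cost zero and the other base products cost $1/2$. By (a), the profit is at most $\sigma^2(R_{K+1}+\sigma)$. By (c), this is again a contradiction. ∎

### Theorem 1

**Proof of (i):** Let $b_j$ be the larger of $0$ and the top of the support of $\xi_j$. Put $G_j(t)=\mathbb E(\xi_j-t)^+$. For $0\le t<b_j$, we have $G_j=r_jS_j$ and $(\ln G_j)'=-1/r_j$. By log-concavity,

$$r_j(t)=\int_0^\infty\frac{S_j(t+s)}{S_j(t)}\,ds$$

is finite and nonincreasing.

The price in (6) equals $(1-\theta)t+\theta\,\mathbb E[\xi_j\mid\xi_j>t]$, which is nondecreasing. Condition (5) holds because $G_j(t)\to0$ as $t\to b_j$. So (6) is a cost-plus rule, and Proposition 1 applies.

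Write $r_j=r_j(w_j)$ for each offered product. Since $r_j(\cdot)$ is nonincreasing,

$$G_j(w_j+sr_j)\le e^{-s}G_j(w_j)\quad\text{for }s\ge0.\tag{13}$$

For $0\le s<1$, convexity gives $G_j(w_j+sr_j)\ge(1-s)G_j(w_j)$. Dividing by $r_j(w_j+sr_j)\le r_j$ gives $S_j(w_j+sr_j)\ge(1-s)S_j(w_j)$. Thus

$$\mathbb P(0<\xi_j-w_j\le sr_j)\le sS_j(w_j).\tag{14}$$

Let $G(p)=\mathbb E\max_j(\xi_j-p_j)^+$. Then $\Pi^*(w)\le G(w)$ and $G_j(w_j)\le G(w)$. Withdrawn products contribute nothing to $G(w)$. At the prices (6), with $m_j=\theta r_j$,

$$(\xi_j-w_j)^+\le2(\xi_j-p_j)^++2m_j\mathbf 1\{0<\xi_j-w_j\le2m_j\}.$$

By (14), the last term has expectation at most $4\theta^2G_j(w_j)$. Hence $G(w)\le2G(p)+4\theta^2NG(w)$, which gives

$$G(p)\ge\tfrac38G(w).\tag{15}$$

For any $s\ge0$, a customer who buys $j$ has surplus at most $(s/\theta)m_j+(\xi_j-w_j-sr_j)^+$. Therefore

$$G(p)\le\frac s\theta\,\Pi(p,w)+\sum_jG_j(w_j+sr_j).$$

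For $s=\ln(8N)$, the sum is at most $G(w)/8$ by (13). Then (15) gives $\Pi(p,w)\ge\theta G(w)/(4s)$, which is the first bound. For uniform marginals, the sum vanishes at $s=2$. This gives $\Pi(p,w)\ge3\theta G(w)/16\ge G(w)/(22\sqrt N)$.

**Proof of (ii):** Let $\rho=2^K/17$. Since $24\cdot4^K>N$, we have $\rho>\sqrt N/85$. We may assume that $\rho\ge1$, as the claim is trivial otherwise. The groups can be chosen to contain $N-1$ products in total, because $\sum_{k=1}^K3\cdot2^{K+k}<6\cdot4^K\le N$.

We first realize the augmented market with uniform marginals. Give each kind of base customer a probability equal to $\sigma^2$ times its mass. With probability $1/2$, the customer is instead a staple buyer with $\xi_N$ uniform on $[0,\sigma]$. The remaining customers have only negative valuations. Draw negative valuations uniformly from $[1-\sigma^{-2},0]$ for base products and from $[-\sigma,0]$ for the staple. The marginals are then uniform on $[1-\sigma^{-2},1]$ and $[-\sigma,\sigma]$.

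We now verify Corollary 1 with $R_k=7t_k$, where $t_{K+1}=2^{-K-1}$.

(a) For $k=1$, no loyal customer buys, and the shoppers pay at most $1$. For $k\ge2$, let $i$ be the product priced at most $3t_{k-1}$. A shopper with $Z<t_{k-1}$ pays at most $Z$. Any other shopper values $i$ at $Z$ and so pays at most $p_i$. The shoppers thus pay at most $3t_{k-1}=6t_k$ in total. Among loyal customers, only those of $i$ can buy, and they pay at most $t_{k-1}^2\le t_k$ in total.

(b) At price $5t_k/8$, the loyal customers of group $k$ yield a profit of

$$n_k(3t_k/8)^2\ge\frac{51\cdot9}{64}\,\rho t_k>7\rho t_k.$$

(c) One product earns $1/4>7/34=\rho R_{K+1}$. ∎

### Theorem 2

**Proof of (i):** Profit is additive over segments. By Proposition 1, it suffices to give a cost-plus rule with ratio $64N$ for one segment of unit size. In this proof, $H_j$ and $H_0$ refer to the true MDM of that segment.

For $a>0$, define $e_j(a)$ and $\nu(a)$ by

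$$H_j(e_j(a))=a,\qquad H_0(\nu(a))=Na.$$

Let $y_j(a)>0$ and $Y(a)>0$ be the largest maximizers in these two expressions. Then

$$u_j(y_j)=e_j+a/y_j,\qquad\lambda(Y)=\nu-Na/Y.\tag{16}$$

The function $z_j(a)=e_j(a)-\nu(a)$ is continuous and strictly decreasing to $-\infty$. Withdraw $j$ if $w_j\ge z_j(0+)$. Otherwise define its *level* $a_j$ by $z_j(a_j)=w_j$, and charge the markup

$$m_j=\frac{a_j}4\Big(\frac1{y_j(a_j)}+\frac1{Y(a_j)}\Big).$$

By (16), the price equals

$$\frac{3e_j+u_j(y_j)}4-\frac{(4N-1)\nu+\lambda(Y)}{4N}.$$

As cost rises, the level falls. Then $e_j$ and $u_j(y_j)$ weakly rise, while $\nu$ and $\lambda(Y)$ weakly fall. So the price is nondecreasing in cost. Also $m_j\ge a_j/2$. The function $z_j$ is locally Lipschitz, with $-z_j'(a)=1/y_j+N/Y\ge4m_j/a$ almost everywhere. This gives (5), so we have a cost-plus rule.

Suppose that $w_i\ge z_i(a)$ for all $i$. By (1), the profit at any prices is at most

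$$\sum_i\big(h_i(x_i)-w_ix_i\big)-c(X)\le H_0(\nu(a))+\sum_iH_i(w_i+\nu(a))\le2Na.$$

If the rule withdraws every product, this holds for all $a>0$, so $\Pi^*=0$. Otherwise let $a=a_j$ be the highest level, and write $\nu=\nu(a)$ and $Y=Y(a)$. It remains to show that the rule earns at least $a/32$. Let $x$ and $\ell$ satisfy (1) at its prices.

*Case 1: $\ell<\nu-a/(4Y)$.* Then $p_j+\ell<e_j+a/(4y_j)<u_j(y_j)$. By (1), $x_j\ge y_j$, so the profit is at least $a/4$.

*Case 2: $\ell\ge\nu-a/(4Y)$.* Then $\ell>\lambda(Y)$, so $X\ge Y$. Consider a product $i$ with $a_i\le a/4$ and $x_i>0$. Convexity of $H_0$ gives $\nu-\nu(a_i)\ge3Na/(4Y)$, and hence $\ell-\nu(a_i)\ge Na/(2Y)$. Since $u_i(x_i)\ge w_i+\ell$,

$$\frac a4\ge a_i=H_i(w_i+\nu(a_i))\ge x_i\big(\ell-\nu(a_i)\big).$$

Thus $x_i\le Y/(2N)$. The products with levels above $a/4$ therefore have total share at least $Y/2$. Since $Y(a_i)\le Y$, each of them has markup at least $a/(16Y)$. The profit is at least $a/32$.

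**Proof of (ii):** Let $\rho=N/(30K)$. We may assume that $\rho\ge1$, so each group has at least $30\rho-2>24\rho$ products.

For $j$ in group $k$, we have $g_j(2\kappa_k)+P(Y)<0$. The optimality conditions of (7) then give

$$d_j<2\kappa_k,\qquad d_j>0\Rightarrow p_j\le t_k+P(Y),\qquad d_j<\kappa_k\Rightarrow p_j\ge t_k+P(Y).\tag{17}$$

These imply the three properties of a base market.

For small $\sigma$, the augmented market consists of two segments of size $1/2$. The first has $u_j(x)=g_j(x/(2\sigma^2))$ and $\lambda(X)=-P(X/(2\sigma^2))$. The second has $u_N(x)=\sigma(1-x)$ and $\lambda=0$. Both are convex MDMs, since $yg_j(y)=t_ky-2(y-\kappa_k)^+$, $YP(Y)=\min\{7Y/8,1\}$ and $x(1-x)$ are concave.

We verify Corollary 1 with $R_k=12\cdot2^{-k}$, using $t_k\kappa_k=2^{-k}$.

(a) For $k=1$, every price exceeds twice the number $t$ of its group. By (17), a product that sells has $p_j\le2P(Y)$, so revenue is at most $2YP(Y)\le2$.

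For $k\ge2$, let $i$ be the product priced at most $3t_{k-1}$. If $d_i<\kappa_{k-1}$, then $P(Y)\le2t_{k-1}\le t_k$. Otherwise $P(Y)\le1/\kappa_{k-1}=t_k$. By (17), no other product sells. Revenue is thus at most $6t_{k-1}\kappa_{k-1}=R_k$.

(b) At price $3t_k/4$, each product in group $k$ sells at least $\kappa_k$ and earns at least $2^{-k}/2$. The total exceeds $\rho R_k$.

(c) We have $\kappa_K=16$. By (17), a product in group $K$ offered alone at price $1/2$ sells at least $2$. It earns at least $1>6\rho2^{-K}=\rho R_{K+1}$. ∎

### Theorem 3

**Proof of (i):** Let $Q_j(t)=\max_q(q-t)\,\mathbb P(\xi_j\ge q)$. This function is continuous and decreases strictly from $+\infty$ to $0$ as $t$ rises to the top of the support. Let $b_j$ be the larger of that point and $0$.

For $0\le t<b_j$, the *level* of $j$ is the integer power $g$ of $4N$ with $g\le Q_j(t)<4Ng$. Let $z_j\ge t$ solve $Q_j(z_j)=g$, and let $q_j$ be the largest optimal price at cost $z_j$. Set

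$$\psi_j(t)=(z_j+q_j)/2.$$

Optimal single-product prices are nondecreasing in cost, so $\psi_j$ is nondecreasing. The markup is at least $g/2$, and $\psi_j\le b_j<\infty$ gives (5). So Proposition 1 applies.

If all products are withdrawn, then $\Pi^*=0$. Otherwise let $g$ be the highest level, so that

$$\Pi^*(w)\le\sum_jQ_j(w_j)\le4N^2g.$$

Among the products of level $g$, let $j$ minimize $s=q_j-z_j$. A mass $g/s$ of customers obtains surplus at least $s/2$ from $j$. A product $i$ of lower level offers this much surplus only if $\xi_i\ge z_i+s/2$. This event has probability at most $2Q_i(z_i)/s\le g/(2Ns)$. So a mass of at least $g/(2s)$ buys products of level $g$, at markups of at least $s/2$. The profit is at least $g/4$.

**Proof of (ii):** For small $\sigma$, the augmented market is a random utility market with bounded valuations, with staple buyers added as in Theorem 1. Let $\rho=M/(15\phi)$, which is of order $N^{3/2}/\ln^3N$. Suppose that a convex MDM is $\rho$-competitive. Apply Proposition 2 with $\varepsilon=v_1/(2L)$, and take $\sigma\le\delta$.

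We measure profit in units of $\sigma^2$. At costs in $W$, the staple and the extra mass $\delta$ together yield at most $2\delta$. A product with cost $1/2$ sells to no tier. Let $a_i$ be the largest $v_s$ in phase $i$.

*Step 1: A revenue bound.* Let $A$ be a subset of one line of phase $i$. If $i\ge1$, suppose that its prices exceed $4a_{i-1}$, so that earlier phases do not buy from $A$. Customers of phase $i$ who buy from $A$ pay its lowest price $p$. Their payments total at most

$$p\sum_{s:\,2v_s\ge p}\frac{\phi2^{-i}}{v_s}\le4\phi2^{-i}.\tag{18}$$

Later phases have total mass at most $\phi2^{-i}/(32a_i)$. If the prices in $A$ are at most $16a_i$, these phases pay at most $\phi2^{-i}/2$ for products in $A$.

*Step 2: Each grid product targets a phase.* Give a grid product $j$ a cost $t\in\{0,2\varepsilon,\dots,2L\varepsilon\}$, and give the other base products cost $1/2$. Selling $j$ to tier $1$ shows that the optimal profit is at least $\phi$. By (18), a price above $8a_{L-1}$ would earn at most $6\phi2^{-L}<\phi/\rho$. So the price of $j$ lies in one of the $L$ bands

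$$[0,8a_0],\qquad(8a_{i-1},8a_i]\quad(1\le i\le L-1).$$

Two of the $L+1$ costs give the same band, with index $i(j)$. Let $\tau_j$ be the smaller of these two costs plus $\varepsilon$. Apply Proposition 2 in both directions. At every $w\in W$ with $w_j=\tau_j$, the price of $j$ is then at most $16a_{i(j)}$, and it exceeds $4a_{i(j)-1}$ if $i(j)\ge1$.

*Step 3: A bad cost vector.* Some index $i$ is shared by at least $n^2/L$ grid products. Hence one line of phase $i$ contains a set $A$ of at least $n/L$ such products. Give each $j\in A$ cost $\tau_j$, give the specialty products of phase $i+1$ cost zero, and give the other base products cost $1/2$. Selling only these specialty products shows that the optimal profit is at least $M2^{-i-1}$.

The set $A$ meets $|A|$ distinct lines of phase $i+1$. A customer of that phase who likes one of these lines obtains surplus at least $2v_s-16a_i>v_s$ from $A$. She therefore does not buy her specialty product. The specialty products earn from the tiers at most

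$$M2^{-i-1}(1-\phi)^{n/L}\le M2^{-i-1}N^{-2}\le\phi2^{-i}/2.$$

With Step 1, the total profit is at most $(4+\tfrac12+\tfrac12)\phi2^{-i}+2\delta\le7\phi2^{-i}$. The loss is at least $M/(14\phi)>\rho$, a contradiction. ∎

### Proposition 3

**Proof:** This is the scaling argument of Chawla, Teng and Tzamos, combined with (13) and (15). Define $p^I$ by the same formula as the other price vectors. In moving from $p^i$ to $p^{i+1}$, every markup doubles. A customer who keeps her choice loses exactly the markup that she was paying, so

$$\Pi(p^i,w)\ge G(p^i)-G(p^{i+1}).$$

By (15), $G(p^0)\ge3G(w)/8$. Since $2^I\theta\ge\ln(8N)$, inequality (13) gives $G(p^I)\le G(w)/8$. The $I$ profits therefore sum to at least $G(w)/4\ge\Pi^*(w)/4$. ∎
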